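# Sharp Convergence Rate of Coefficient Regularized Learning at Every Confidence Level

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study least squares regression with an $l_2$ coefficient penalty in a sample dependent hypothesis space, when the target lies in the range of the integral operator. For symmetric kernels whose sections are bounded in $L_2$, we bound the error by an explicit multiple of $m^{-1/4}$ plus an additive sub-Gaussian confidence term. The kernel may be indefinite, discontinuous and unbounded. No estimator has a smaller leading constant or a better order of dependence on the confidence. For general Hilbert–Schmidt kernels with a known envelope, we determine the optimal high-confidence error for every distribution of the envelope, and attain it with a trimmed scheme.

**Keywords:** Coefficient regularization, indefinite and unbounded kernels, exact minimax constant, confidence bounds, classification

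## 1 Introduction

This paper determines the worst-case error of coefficient regularized regression, including its leading constant and its dependence on the confidence level.

Let $X$ be a separable metric space. Let $z=\{(x_j,y_j)\}_{j=1}^m$ be independent samples from a Borel probability measure $\rho$ on $X\times\mathbb R$, with marginal $\rho_X$ and regression function $f_\rho(x)=\mathbb E(y|x)$. We write $\|\cdot\|_\rho$ for the norm of $L_2(\rho_X)$, $\|\cdot\|_2$ for the Euclidean norm, and $\|\cdot\|$ for the operator norm. For a symmetric measurable kernel $K:X\times X\to\mathbb R$, put $f_\alpha=\sum_j\alpha_jK(\cdot,x_j)$ and consider the scheme

$$
f_z=f_{\alpha_z},\qquad \alpha_z=\arg\min_{\alpha\in\mathbb R^m}\Big\{\frac1m\sum_{j=1}^m(y_j-f_\alpha(x_j))^2+\lambda m\|\alpha\|_2^2\Big\}. \tag{1}
$$

The target is assumed to satisfy

$$
f_\rho=L_K\varphi:=\int_XK(\cdot,x')\varphi(x')\,d\rho_X(x'),\qquad \|\varphi\|_\rho\le R. \tag{2}
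$$

For continuous kernels on a compact space, Sheng, Ye and Yu [1, Theorem 1.1] state that (2) implies, with confidence $1-\delta$,

$$
\|f_z-f_\rho\|_\rho=O\big(m^{-1/6}(1+\log(2/\delta))\big). \tag{3}
$$

Sun and Wu [2] had earlier analyzed (1) for bounded continuous kernels by integral operator methods.

Optimal rates are known under a further hypothesis on the eigenpairs $(\mu_l,e_l)$ of $L_K$, namely $\sup_x\sum_l|\mu_l|e_l(x)^2<\infty$. This hypothesis was used by Wu [3], and it forces $L_K$ to be of trace class. If it holds and $|\mu_l|=O(l^{-\gamma})$ with $\gamma>1$, the work of Guo and Shi [4] gives the rate $m^{-\gamma/(2\gamma+1)}$. See also [5, Corollary 1], where the rate is multiplied by a power of $\log(12/\delta)$.

The order $m^{-1/4}$ is known for ridge regression with bounded features that are fixed [7] or drawn independently of the data [6]. In (1), however, the same points serve as centres and as data. Exact minimax constants go back to Pinsker [8], and Dicker [9] obtained them for ridge regression with Gaussian design.

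We replace continuity and boundedness of the kernel by the condition

$$
\|K(x,\cdot)\|_\rho\le k,\qquad |K(x,x)|\le k\qquad(x\in X). \tag{4}
$$

It holds whenever $|K|\le k$. It also holds for singular kernels such as $|x-x'|^{-s}$, $0<s<d/2$, set to zero on the diagonal, when $\rho_X$ has a bounded density on a bounded subset of $\mathbb R^d$.

For the noise we assume the following.

**(N)** $\operatorname{Var}(y|x)\le\sigma^2\le M^2$, and either each $\rho(\cdot|x)$ is supported in an interval of length $2M$, or each $\rho(\cdot|x)$ is Gaussian.

If $|y|\le M$, then (N) holds with $\sigma=M$.

Let $\kappa$ be any upper bound for the Hilbert–Schmidt norm $\|L_K\|_{HS}$. Under (4) one may take $\kappa=k$. Define

$$
f_\lambda=L_K^2(L_K^2+\lambda)^{-1}f_\rho,\qquad \mathcal D(\lambda)=\min\Big\{\frac{\kappa^2}{4\lambda},\ 400\sum_l\frac{\mu_l^2}{\mu_l^2+\lambda}\Big\}.
$$

The letter $C$ always denotes an absolute constant, whose value may change.

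**Theorem 1.1.** Assume (2), (4) and (N). Let $0<\delta<1$, $t=\log(25m/\delta)$ and $\lambda\ge60k^2t/m$. With confidence $1-\delta$,

$$
\|f_z-f_\rho\|_\rho\le\Big(\|f_\lambda-f_\rho\|_\rho^2+\frac{\sigma^2\mathcal D(\lambda)}m\Big)^{1/2}+C(M+kR)\sqrt{\frac tm}. \tag{5}
$$

In particular, the choice $\lambda=\max\{\sigma\kappa/(R\sqrt m),\,60k^2t/m\}$ gives

$$
\|f_z-f_\rho\|_\rho\le\sqrt{\frac{\sigma\kappa R}{2}}\;m^{-1/4}+C(M+kR)\sqrt{\frac{\log(25m/\delta)}m}. \tag{6}
$$

Unlike (3), the bound (6) has a leading term free of $\delta$. Moreover, if $|\mu_l|=O(l^{-\gamma})$, then (5) with a suitable $\lambda$ gives $O(m^{-\gamma/(2\gamma+1)}+\sqrt{t/m})$. This holds for every $\gamma>1/2$ and without the hypothesis of [3, 4].

To state optimality, let $\mathcal E_m(\delta)$ be the infimum of the numbers $r$ for which some estimator satisfies $\operatorname{Prob}\{\|\hat f-f_\rho\|_\rho>r\}\le\delta$ throughout a given class of problems. The estimator is allowed to know $X$, $K$ and $\rho_X$.

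**Theorem 1.2.** Fix $k,R,M>0$. Consider the class of problems with $X$ compact, $K$ continuous and symmetric, $|K|\le k$, $|y|\le M$ and (2).

(i) If $\limsup\delta_m<1$ and $\log(1/\delta_m)=o(\sqrt m)$, then

$$
\mathcal E_m(\delta_m)=(1+o(1))\sqrt{kMR/2}\;m^{-1/4}.
$$

(ii) For large $m$, uniformly in $e^{-m}\le\delta\le1/2$,

$$
\mathcal E_m(\delta)\asymp m^{-1/4}+\sqrt{\log(1/\delta)/m},
$$

with constants depending only on $k,R,M$.

Scheme (1) attains both bounds.

Finally we remove (4). Let $h:(0,1)\to(0,\infty)$ be nonincreasing and square integrable. We call a measurable function $w$ an *envelope of profile $h$* if

$$
\|K(x,\cdot)\|_\rho\le w(x),\qquad |K(x,x)|\le w(x),\qquad \rho_X\{w>s\}\le|\{h>s\}|\quad(s>0).
$$

**Theorem 1.3.** Let $\kappa^2=\int_0^1h^2$ and $R,\sigma>0$. Consider the class of problems with a known envelope of profile $h$ that satisfy (2), and (N) with $M=\sigma$. Put $t_0=\log(1/\delta)$ and $\tau=\int_0^{t_0/m}h^2$. If $\log(25m)\le t_0\le m\min\{1,\kappa^2R^2/\sigma^2\}$, then, with absolute constants,

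$$
\mathcal E_m(\delta)^2\asymp\frac{\sigma\kappa R}{\sqrt m}+R^2\tau+\frac{\sigma^2t_0}m. \tag{7}
$$

The upper bound is attained by (1) with the trimmed kernel

$$
K'(x,x')=K(x,x')\mathbf 1\{w(x)\le k,\ w(x')\le k\},\qquad k^2=m\tau/t_0,
$$

and with $\lambda$ as in (6).

For example, if $h(s)=s^{-1/p}$ with $p>2$, the optimal error has order $m^{-1/4}+(t_0/m)^{1/2-1/p}$.

## 2 Proof of main results

Three known ideas enter the upper bound. The first is the classical representation of a Tikhonov filter as the imaginary part of a resolvent. The second is the splitting of a kernel matrix into a finite rank part and a remainder, as in Koltchinskii and Giné [10]. The third is the removal of heavy rows to control a matrix norm, as in Feige and Ofek [11]. We apply the third idea separately to the two triangular halves of the remainder, which become martingale objects when the sample is read in opposite orders. This removal occurs only in the proof.

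For a function $f$, write $[f]=(f(x_1),\dots,f(x_m))^\top$, and let $\mathbf y=(y_1,\dots,y_m)^\top$. Spaces are complexified when needed, and $i=\sqrt{-1}$. Put

$$
H=\frac K{m\sqrt\lambda},\qquad T=mL_H,\qquad B=(H(x_j,x_l))_{j,l},\qquad Sa=\sum_ja_jH(\cdot,x_j).
$$

The normal equations of (1) give

$$
f_z=N\mathbf y,\qquad N=SB(I+B^2)^{-1}=\operatorname{Im}\,S(I-iB)^{-1}. \tag{8}
$$

Hence the error splits into an approximation term, a design term and a noise term:

$$
f_z-f_\rho=(f_\lambda-f_\rho)+(N[f_\rho]-f_\lambda)+N(\mathbf y-[f_\rho]). \tag{9}
$$

We first collect standard concentration inequalities. For a sequence adapted to a filtration $(\mathcal F_j)$, let $\mathbb E_j$ denote conditional expectation given $\mathcal F_{j-1}$.

**Lemma 2.1.** Let $b,v,t>0$.

(a) Let $Y_j$ be adapted $d\times d$ matrices with $0\preceq Y_j\preceq bI$. Each of the inequalities

$$
\sum Y_j\preceq2\sum\mathbb E_jY_j+btI,\qquad \sum Y_j\succeq\tfrac12\sum\mathbb E_jY_j-btI
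$$

fails with probability at most $de^{-t}$.

(b) Let $Y_j$ be independent operators on a separable Hilbert space, with $0\preceq Y_j\preceq bI$, $\sum\mathbb EY_j\preceq I$ and $\operatorname{tr}\sum\mathbb EY_j\le d$, where $d\ge1$. Then $\|\sum Y_j\|\le2+bt$, except with probability $de^{-t}$.

(c) Let $\xi_j$ be adapted vectors in a separable Hilbert space, with $\|\xi_j\|\le b$. Except with probability $2e^{-t}$,

$$
\sum\mathbb E_j\|\xi_j\|^2\le v^2\quad\text{implies}\quad\Big\|\sum(\xi_j-\mathbb E_j\xi_j)\Big\|\le2v\sqrt t+2bt.
$$

(d) Let the coordinates of $\mathbf y$ be independent, and either all supported in intervals of length $2M$ or all Gaussian with variance at most $M^2$. If $G$ is convex and $b$-Lipschitz, then $G(\mathbf y)\le\mathbb EG(\mathbf y)+3Mb\sqrt t$, except with probability $e^{-t}$.

**Proof.** Parts (a) and (b) follow Tropp's method [12, 13]. It rests on the inequality $\mathbb E\operatorname{tr}e^{A+Y}\le\operatorname{tr}\exp(A+\log\mathbb Ee^Y)$ for symmetric matrices with $A$ fixed [12, Corollary 3.3].

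We have $e^{Y_j/b}\preceq I+2Y_j/b$, $e^{-Y_j/b}\preceq I-Y_j/(2b)$, and $\log Z\preceq Z-I$ for $Z\succ0$. Therefore the trace exponentials of the partial sums of $(Y_j-2\mathbb E_jY_j)/b$ and of $(\frac12\mathbb E_jY_j-Y_j)/b$ are supermartingales starting at $d$. Markov's inequality gives (a).

For (b) in finite dimension, the same inequalities and convexity give

$$
\mathbb Ee^{\|\sum Y_j\|/b}-1\le\operatorname{tr}\big(e^{2\sum\mathbb EY_j/b}-I\big)\le d(e^{2/b}-1).
$$

Pass to the limit along finite dimensional compressions and use Markov's inequality.

For (c), Pinelis [14, Theorem 3.4] gives the tail bound $2\exp(-r^2/(2v^2+2b'r/3))$ for the norm of a Hilbert space martingale with increments at most $b'$ and predictable variation at most $v^2$. Take $b'=2b$ and stop before $\sum\mathbb E_j\|\xi_j\|^2$ exceeds $v^2$. Part (d) is [15, Theorems 6.10 and 5.6]. □

We now work under the hypotheses of Theorem 1.1. Set

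$$
\varepsilon=k/\sqrt{\lambda m},\qquad \beta=\varepsilon^2t\le1/60.
$$

Then $\|H(x,\cdot)\|_\rho$ and $|H(x,x)|$ are at most $\varepsilon/\sqrt m$. Functions in the range of an integral operator are defined at every point by their integral formula.

Let $\nu_l=\mu_l/\sqrt\lambda$ be the nonzero eigenvalues of $T$. Bessel's inequality gives $\sum_l\nu_l^2e_l(x)^2\le m\varepsilon^2$. Let $\nu_1,\dots,\nu_n$ be the eigenvalues of modulus greater than one, so that $n\le m\varepsilon^2<m$. Define

$$
\Phi=m^{-1/2}(e_1,\dots,e_n)^\top,\quad \Lambda=\operatorname{diag}(\nu_1,\dots,\nu_n),\quad H_0(x,x')=\Phi(x)^\top\Lambda\Phi(x'),\quad H_1=H-H_0.
$$

If $n=0$, then $H_0=0$ and the statements about $\Phi$ are vacuous. Split $T$, $B$ and $S$ in the same way as $H$.

We have $\|\Phi(x)\|_2\le\|\Lambda\Phi(x)\|_2\le\varepsilon$ and $m\int\Phi\Phi^\top d\rho_X=I$. Also, $H_0(x,\cdot)$ is the orthogonal projection of $H(x,\cdot)$ onto the span of $e_1,\dots,e_n$. Consequently

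$$
\|H_1(x,\cdot)\|_\rho\le\varepsilon/\sqrt m,\qquad |H_1(x,x)|\le2\varepsilon,\qquad \|T_1\|\le1. \tag{10}
$$

Let $F$ be the matrix with rows $\Phi(x_j)^\top$, so that $B_0=F\Lambda F^\top$. Write $B_1=V^-+V^++D$, where $D$ is diagonal and the $j$th columns of $V^-$ and $V^+$ are

$$
v_j^-=(H_1(x_l,x_j)\mathbf 1_{l<j})_l,\qquad v_j^+=(H_1(x_l,x_j)\mathbf 1_{l>j})_l.
$$

Define

$$
p_j^\pm=\mathbf 1\{\|v_j^\pm\|_2^2\le1/t\},\qquad P^\pm=\operatorname{diag}(p_j^\pm),\qquad P=P^-P^+.
$$

The quantities $v_j^-,p_j^-$ are adapted to the order $x_1,\dots,x_m$, and $v_j^+,p_j^+$ to the reverse order. In both cases $\mathbb E_j$ is integration over $x_j$ alone.

Finally, put $g=T(I-iT)^{-1}\varphi/R$. The spectral theorem and the Cauchy–Schwarz inequality give

$$
\|g\|_\rho\le1,\qquad |g(x)|\le\varepsilon\sqrt m,\qquad f_\rho=\sqrt\lambda R\,(g-iTg),\qquad f_\lambda=\sqrt\lambda R\operatorname{Im}Tg. \tag{11}
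$$

The block diagonal matrix $Q(x)=\Phi(x)\Phi(x)^\top\oplus(|g(x)|^2/m)$ has size at most $m$. It satisfies $0\preceq Q\preceq\varepsilon^2I$ and $m\int Q\,d\rho_X\preceq I$.

**Lemma 2.2.** Except with probability $8me^{-t}$, the following hold for both signs and all $j$.

(i) $\|S_1\|^2\le3/m$, $\ \|\mathbb E_jv_j^\pm(v_j^\pm)^\top\|\le3/m$, and $\|V^\pm P^\pm\|^2\le7$.

(ii) $\mathbb E_j\|v_j^\pm\|_2^2Q(x_j)\preceq3\varepsilon^2I/m$ and $\mathbb E_j(1-p_j^\pm)Q(x_j)\preceq3\beta I/m$.

(iii) $\sum_jQ(x_j)\preceq3I$, $\ \sum_j(1-p_j^-p_j^+)Q(x_j)\preceq14\beta I$, and $F^\top PF\succeq I/4$.

(iv) $\|S(I-iB)^{-1}\|\le14/\sqrt m$.

**Proof.** (i) Apply Lemma 2.1(b) to $Y_j=mH_1(\cdot,x_j)\otimes H_1(\cdot,x_j)$. These operators have norm at most $\varepsilon^2$, and their sum is $mS_1S_1^*$. Their expectations sum to $T_1^2\preceq I$, whose trace is at most $m$. Thus $m\|S_1\|^2\le2+\beta\le3$.

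The matrix $\mathbb E_jv_j^\pm(v_j^\pm)^\top$ is a principal submatrix of $S_1^*S_1$ padded with zeros, which gives the second claim. Lemma 2.1(a), applied to $p_j^\pm v_j^\pm(v_j^\pm)^\top$ with $b=1/t$, then gives $\|V^\pm P^\pm\|^2\le2\cdot3+1$.

(ii) Let $Y_l=m\varepsilon^{-2}\int H_1(x_l,x)^2Q(x)\,d\rho_X(x)$. By (10) and symmetry, $0\preceq Y_l\preceq\varepsilon^2I$ and $\mathbb EY_l\preceq I/m$. Lemma 2.1(a) gives $\sum_lY_l\preceq3I$. The first claim follows because

$$
\mathbb E_j\|v_j^\pm\|_2^2Q(x_j)\preceq\frac{\varepsilon^2}m\sum_lY_l.
$$

The second follows from $1-p_j^\pm\le t\|v_j^\pm\|_2^2$.

(iii) Four more applications of Lemma 2.1(a), with $b=\varepsilon^2$, give

$$
\sum_jQ(x_j)\preceq3I,\qquad \sum_j(1-p_j^\pm)Q(x_j)\preceq7\beta I,\qquad F^\top F\succeq(\tfrac12-\beta)I.
$$

Since $1-p_j^-p_j^+\le(1-p_j^-)+(1-p_j^+)$, the second claim holds. Hence $F^\top PF\succeq(\frac12-15\beta)I\succeq I/4$. In total we have used eight events, each failing with probability at most $me^{-t}$.

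(iv) By symmetry and (i), $\|PB_1\|=\|B_1P\|\le2\sqrt7+2\varepsilon\le6$. For any $a\in\mathbb C^m$, part (iii) gives

$$
\sqrt m\|S_0a\|_\rho=\|\Lambda F^\top a\|_2\le2\|PF\Lambda F^\top a\|_2=2\|P(B-B_1)a\|_2\le2\|Ba\|_2+12\|a\|_2.
$$

Adding $\sqrt m\|S_1a\|_\rho\le\sqrt3\|a\|_2$, we obtain

$$
\sqrt m\|Sa\|_\rho\le14\big(\|a\|_2^2+\|Ba\|_2^2\big)^{1/2}=14\|(I-iB)a\|_2.\qquad\square
$$

The next lemma constructs coefficients that reproduce $Tg$ both in $L_2(\rho_X)$ and on the sample. Large kernel entries prevent the direct choice $a=[g]$. We therefore set the coefficients of heavy columns to zero, and correct the others so that the finite rank part is reproduced exactly.

**Lemma 2.3.** On the event of Lemma 2.2, apart from a further event of probability at most $8e^{-t}$, there is $a\in\mathbb C^m$ with

$$
\|a-[g]\|_2+\sqrt m\,\|Sa-Tg\|_\rho+\|Ba-[Tg]\|_2\le C\sqrt{m\beta}. \tag{12}
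$$

**Proof.** *The first term.* Let $r=m\int\Phi g\,d\rho_X-F^\top P[g]$. Lemma 2.1(c) for $\xi_j=\Phi(x_j)g(x_j)$, with $b=\varepsilon^2\sqrt m$ and $v=\varepsilon\sqrt m$, gives

$$
\Big\|F^\top[g]-m\int\Phi g\,d\rho_X\Big\|_2\le4\sqrt{m\beta}.
$$

By Lemma 2.2(iii), $\|(I-P)F\|^2\le14\beta$ and $\|(I-P)[g]\|_2^2\le14m\beta$. Hence $\|r\|_2\le C\sqrt{m\beta}$. Define

$$
a=P[g]+PF(F^\top PF)^{-1}r.
$$

The second summand has norm at most $2\|r\|_2$, so $\|a-[g]\|_2\le C\sqrt{m\beta}$.

Also $F^\top a=m\int\Phi g\,d\rho_X$. Thus $S_0a=T_0g$ at every point, and in particular $B_0a=[T_0g]$. Only $H_1$ contributes to the other two terms of (12).

*The second term.* Lemma 2.1(c) for $\xi_j=g(x_j)H_1(\cdot,x_j)$, with $b=\varepsilon^2$ and $v=\varepsilon$, gives $\|S_1[g]-T_1g\|_\rho\le4\sqrt\beta$. By Lemma 2.2(i), $\|S_1(a-[g])\|_\rho\le C\sqrt\beta$.

*The third term.* Write $V^\pm P^\pm[g]=\sum_j\xi_j^\pm$, where $\xi_j^\pm=p_j^\pm g(x_j)v_j^\pm$. Then $\|\xi_j^\pm\|_2\le\varepsilon\sqrt{m/t}$. The last diagonal entry in Lemma 2.2(ii) gives $\sum_j\mathbb E_j\|\xi_j^\pm\|_2^2\le3m\varepsilon^2$. By Lemma 2.1(c), used once for each sign,

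$$
\Big\|V^\pm P^\pm[g]-\sum_j\mathbb E_j\xi_j^\pm\Big\|_2\le6\sqrt{m\beta}.
$$

Testing against unit vectors, and using the Cauchy–Schwarz inequality and Lemma 2.2(i), (ii), we find

$$
\big\|\mathbb E_j(1-p_j^\pm)g(x_j)v_j^\pm\big\|_2^2\le\big\|\mathbb E_jv_j^\pm(v_j^\pm)^\top\big\|\ \mathbb E_j(1-p_j^\pm)|g(x_j)|^2\le\frac{9\beta}m.
$$

So removing the factors $p_j^\pm$ changes $\sum_j\mathbb E_j\xi_j^\pm$ by at most $3\sqrt{m\beta}$. Without these factors,

$$
\sum_j\mathbb E_j\,g(x_j)(v_j^-+v_j^+)=\frac{m-1}m[T_1g],
$$

and $\|[T_1g]\|_2/m\le\varepsilon$ by (10). Since $t\ge1$, it follows that

$$
\|(V^-P^-+V^+P^+)[g]-[T_1g]\|_2\le C\sqrt{m\beta}.
$$

Because $a=P^-a=P^+a$, we have $B_1a=(V^-P^-+V^+P^+)a+Da$. By Lemma 2.2(i), replacing $[g]$ by $a$ in the last display costs at most $2\sqrt7\|a-[g]\|_2$. Finally, $\|[g]\|_2^2\le3m$ by Lemma 2.2(iii), so $\|Da\|_2\le C\varepsilon\sqrt m\le C\sqrt{m\beta}$. □

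**Proof of Theorem 1.1.** We first bound the design term of (9). Let $u=(I-iB)^{-1}[g-iTg]$, and let $a$ be given by Lemma 2.3. Then

$$
(I-iB)(u-a)=[g]-a+i(Ba-[Tg]).
$$

By Lemma 2.2(iv) and (12), $\|S(u-a)\|_\rho\le C\sqrt\beta$, and so $\|Su-Tg\|_\rho\le C\sqrt\beta$. Take imaginary parts and multiply by $\sqrt\lambda R$. By (8) and (11),

$$
\|N[f_\rho]-f_\lambda\|_\rho\le CkR\sqrt{t/m}. \tag{13}
$$

Lemma 2.2(iv) also gives

$$
\|N\|\le14/\sqrt m. \tag{14}
$$

Next we bound $\|N\|_{HS}$. The quantity $\|S\|_{HS}^2=\sum_j\|H(\cdot,x_j)\|_\rho^2$ has mean $s=\|T\|_{HS}^2/m$. Its summands are independent and lie in $[0,b]$ with $b=\varepsilon^2/m$. Lemma 2.1(c) with $v^2=bs$ gives $\|S\|_{HS}\le\sqrt s+\sqrt{2bt}$, and the same argument applies to $S_1$. Thus, except with probability $4e^{-t}$,

$$
\sqrt m\|S\|_{HS}\le\kappa/\sqrt\lambda+1,\qquad \sqrt m\|S_1\|_{HS}\le\|T_1\|_{HS}+1.
$$

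Since $\|B(I+B^2)^{-1}\|\le1/2$, we have $\|N\|_{HS}\le\frac12\|S\|_{HS}$. Projecting onto the span of $e_1,\dots,e_n$ and onto its complement also gives

$$
\|N\|_{HS}^2\le n\|N\|^2+\tfrac14\|S_1\|_{HS}^2.
$$

Now $n+\|T_1\|_{HS}^2=\sum_l\min(1,\nu_l^2)\le2\sum_l\mu_l^2/(\mu_l^2+\lambda)$. The two estimates together yield

$$
\sqrt m\|N\|_{HS}\le\sqrt{\mathcal D(\lambda)}+1. \tag{15}
$$

Condition on inputs for which (13)–(15) hold. The function $G(\mathbf y)=\|N\mathbf y-f_\rho\|_\rho$ is convex and $14/\sqrt m$-Lipschitz. The noise variables are independent and centred, so

$$
\mathbb EG\le\big(\|N[f_\rho]-f_\rho\|_\rho^2+\sigma^2\|N\|_{HS}^2\big)^{1/2}.
$$

Insert (13) and (15), use the triangle inequality in $\mathbb R^2$, and apply Lemma 2.1(d). This proves (5), with total failure probability at most $(8m+13)e^{-t}\le\delta$.

For (6), note that $\|f_\lambda-f_\rho\|_\rho=\|\lambda L_K(L_K^2+\lambda)^{-1}\varphi\|_\rho\le\sqrt\lambda R/2$. For the stated $\lambda$,

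$$
\frac{\lambda R^2}4+\frac{\sigma^2\kappa^2}{4\lambda m}\le\frac{\sigma\kappa R}{2\sqrt m}+\frac{15k^2R^2t}m.\qquad\square
$$

The lower bounds use four published facts.

* For every prime $q\equiv1\pmod4$ there is a symmetric matrix $W$ of order $q+1$, with entries in $\{0,\pm1\}$, such that $W^2=qI$ (Paley [16]).
* If a smooth compactly supported prior has Fisher information $J$, and a regular one-parameter model has Fisher information at most $J'$ on its support, then the Bayes mean square error is at least $1/(J+J')$ (van Trees' inequality, see [17]).
* Any test between two laws with Kullback–Leibler divergence $\mathrm{KL}$ errs under one of them with probability at least $\frac14e^{-\mathrm{KL}}$ [18, Chapter 2].
* The average of the two error probabilities of such a test is at least $\frac12(1-\sqrt{\mathrm{KL}/2})$ [18, Chapter 2].

**Proof of Theorem 1.2.** The upper bounds are (6) with $\sigma=M$ and $\kappa=k$.

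(i) We use a nearly Gaussian product prior, following Pinsker's idea [8]. Fix $\eta>0$. Choose a smooth density, supported in some interval $[-c,c]$, with second moment below one and Fisher information $J\le1+\eta$. To obtain it, cut off smoothly the square root of a centred Gaussian density of variance slightly below one, then square and normalize.

By the prime number theorem in progressions, we can choose $d\sim kR\sqrt m/M$ such that $d-1$ is a prime congruent to $1$ modulo $4$. Let $\rho_X$ be uniform on $X=\{1,\dots,d\}$, and let $K=kW$. Then $L_K^2=k^2(d-1)d^{-2}I$. So (2) holds for every $f$ with

$$
\|f\|_\rho^2\le A:=k^2R^2(d-1)/d^2.
$$

Note that $A\sim kMR/\sqrt m$ and $mA/(dM^2)\to1$.

Draw the values $f(l)/\sqrt A$ independently from the chosen density, and let $y\in\{\pm M\}$ have conditional mean $f(x)$. This is possible for large $m$. By the law of large numbers, $\|f\|_\rho^2\le A$ with prior probability tending to one. We may assume $|\hat f|\le c\sqrt A$, since clipping does not increase the error.

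Let $n_l$ be the number of inputs equal to $l$, and let $s_l$ be the posterior variance of $f(l)$. One observation at $l$ has Fisher information $1/(M^2-f(l)^2)$. By van Trees' inequality, convexity, and $\sum_ln_l=m$,

$$
\frac1d\sum_l\mathbb E(s_l\mid x_1,\dots,x_m)\ge\frac1d\sum_l\Big(\frac{n_l}{M^2-c^2A}+\frac JA\Big)^{-1}\ge\frac A{1+J+o(1)}.
$$

Given the inputs, the $s_l$ are independent and lie in $[0,c^2A]$. Given the whole sample, the variables $(\hat f(l)-f(l))^2$ are independent, lie in $[0,4c^2A]$, and have means at least $s_l$. Two applications of Chebyshev's inequality therefore give

$$
\operatorname{Prob}\Big\{\|\hat f-f\|_\rho^2\ge\frac A{2+2\eta}\Big\}\to1,
$$

uniformly over estimators. Discarding the vanishing prior mass of inadmissible $f$, we see that every estimator has at least this error with probability $1-o(1)$ for some admissible $f$. As $\eta$ is arbitrary, (i) follows.

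(ii) By (i), $\mathcal E_m(\delta)\ge\mathcal E_m(1/2)\gtrsim m^{-1/4}$, which suffices when $\delta\ge1/8$. For $\delta<1/8$, let $X$ be one point, $K=k$, $y\in\{\pm M\}$, and $f_\rho=\pm a$, where

$$
a=\min\{kR,M/3\}\sqrt{\log(1/\delta)/m}.
$$

The two sample laws have divergence

$$
\frac{ma}M\log\frac{M+a}{M-a}\le\frac{3ma^2}{M^2}\le\frac13\log\frac1\delta.
$$

For one sign, the error is thus at least $a$ with probability at least $\delta^{1/3}/4>\delta$. □

**Proof of Theorem 1.3.** *Upper bound.* Let $X'=\{w\le k\}$. Since $h$ is nonincreasing, $\{h>k\}\subset(0,t_0/m)$, and hence $\int_{X\setminus X'}w^2\,d\rho_X\le\tau$. The kernel $K'$ satisfies (4), and

$$
\|L_{K'}\|_{HS}\le\kappa,\qquad \|L_K-L_{K'}\|_{HS}^2\le2\tau.
$$

So $\Delta=f_\rho-L_{K'}\varphi$ satisfies $\|\Delta\|_\rho^2\le2\tau R^2$. On $X'$ we also have $|\Delta|\le kR$.

Let $N$ be the operator (8) for $K'$. The outputs $y_j'=y_j-\Delta(x_j)$ satisfy the hypotheses of Theorem 1.1 for $K'$. Since $t\le2t_0$, inequality (6) gives

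$$
\|N\mathbf y'-L_{K'}\varphi\|_\rho\le\sqrt{\sigma\kappa R/2}\;m^{-1/4}+C\big(R\sqrt\tau+\sigma\sqrt{t_0/m}\big).
$$

The operator $N$ annihilates the coordinates with $x_j\notin X'$. By Lemma 2.1(a) in dimension one,

$$
\sum_{x_j\in X'}\Delta(x_j)^2\le4m\tau R^2+k^2R^2t\le6m\tau R^2.
$$

So (14) gives $\|N[\Delta]\|_\rho\le CR\sqrt\tau$. The upper bound now follows from

$$
f_z-f_\rho=(N\mathbf y'-L_{K'}\varphi)+N[\Delta]-\Delta.
$$

The total failure probability is at most $(8m+14)e^{-t}\le\delta$.

*Lower bound.* Take $X=(0,1)$ with Lebesgue measure, $w=h$, and Gaussian noise of variance $\sigma^2$. Given disjoint intervals $I_1,\dots,I_d$ with $\int_{I_l}h^2=\mu^2$, put $e_l=h\mathbf 1_{I_l}/\mu$. Let $K(x,x')=\mu\sum_le_l(x)e_l(x')$ off the diagonal, and $K(x,x)=0$. Then $h$ is an envelope, and $\sum_lc_le_l$ satisfies (2) whenever $\|c\|_2\le\mu R$. Recall that $\delta\le1/25$. We obtain the three terms of (7) in turn.

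First, partition $(0,1)$ into $d=\lceil\kappa R\sqrt m/\sigma\rceil\le2\kappa R\sqrt m/\sigma$ such intervals, so that $\mu=\kappa/\sqrt d$. As in Assouad's method, take $c_l=\pm a$ with independent uniform signs, where $a=\kappa R/(2d)$. Changing one sign gives divergence $2ma^2/\sigma^2\le1/2$. So the sign of $\langle\hat f,e_l\rangle$ is wrong with probability at least $1/4$. The number of wrong signs is at most $d$ and has mean at least $d/4$. It is therefore at least $d/8$ with probability at least $1/7>\delta$. On that event the squared error is at least

$$
da^2/8\ge\sigma\kappa R/(64\sqrt m).
$$

Second, take $d=1$, $I_1=(0,t_0/(4m))$ and $c_1=\pm\mu R$. Then $\mu^2\ge\tau/4$. With probability $(1-t_0/(4m))^m\ge\sqrt\delta$ no input falls in $I_1$, and on this event the two sample laws coincide. For one sign, the squared error is at least $R^2\tau/4$ with probability at least $\sqrt\delta/2>\delta$.

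Third, take $d=1$, $I_1=(0,1)$ and $c_1=\pm a$, where $a^2=\sigma^2t_0/(6m)\le\kappa^2R^2$. The divergence is $t_0/3$. For one sign, the squared error is at least $a^2$ with probability at least $\delta^{1/3}/4>\delta$. □

**Remark 2.4.** Without trimming, scheme (1) can fail at high confidence when (4) is dropped. Let $h(s)=s^{-1/p}$ with $p>2$, $R=1$, $m\ge2$ and $I=(0,m^{-p})$. On $I\times I$ put $K=m^{1+p/2}$ off the diagonal and $K=m$ on it, and put $K=0$ elsewhere. Take $y=f_\rho(x)=m\mathbf 1_I(x)$. This problem belongs to the class of Theorem 1.3, and $\|f_\rho\|_\rho\le1$. With probability at least $m^{1-p}/2$, exactly one input lies in $I$. Its coefficient is then $1/(1+\lambda)$, so $\|f_z\|_\rho\ge m/2$ for every $\lambda\le1$.

## 3 Applications to classification

Suppose that $y\in\{-1,1\}$. Write $\mathcal R(f)=\operatorname{Prob}\{f(x)\ne y\}$ for the misclassification error and $f_c=\operatorname{sgn}f_\rho$ for the Bayes rule, with $\operatorname{sgn}0=1$. The following result sharpens [1, Theorem 3.1] and extends it to unbounded kernels.

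**Theorem 3.1.** Assume (2) and (4). Let $0<\delta<1$, $t=\log(25m/\delta)$ and $\lambda=\max\{\kappa/(R\sqrt m),60k^2t/m\}$. With confidence $1-\delta$,

$$
\mathcal R(\operatorname{sgn}f_z)-\mathcal R(f_c)\le\sqrt{\frac{\kappa R}2}\;m^{-1/4}+C(1+kR)\sqrt{\frac tm}.
$$

**Proof.** The left side is the integral of $|f_\rho|$ over the set where $\operatorname{sgn}f_z\ne f_c$. On this set $|f_\rho|\le|f_z-f_\rho|$, so the integral is at most $\|f_z-f_\rho\|_\rho$. Apply (6) with $\sigma=M=1$. □

## 4 Conclusion

Under the range condition (2), the unmodified scheme (1) is asymptotically minimax with the exact constant over bounded kernels and bounded outputs. Its leading error term is unchanged as long as $\log(1/\delta)=o(\sqrt m)$, and beyond that range its error still has the optimal order. The upper bound needs only an $L_2$ bound on the sections of the kernel and a bound on its diagonal. For a general square integrable envelope, trimming gives the optimal high-confidence error (7).

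The exact constant is obtained with a parameter $\lambda$ that depends on the constants of the class, and trimming requires a known envelope. Data-driven versions of these two choices are not treated here.
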